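# Limits of mixed generalized Dynkin games and fully nonlinear parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed generalized Dynkin game/stochastic control problem of Dumitrescu, Quenez and Sulem maps a terminal reward to a value function. We determine which equations $\partial_tv+F(x,v,Dv,D^2v)=0$ have solution operators that are limits of such maps, among continuous degenerate parabolic equations satisfying a growth bound and a comparison principle. We first show that all of them are limits of classical Dynkin games, with no control and a linear expectation, provided the state may jump and the interest rate may tend to $-\infty$. We then characterize the limits when the Lipschitz constants of the drivers stay bounded (from above only in the $y$ variable). These limits are always convex in the Hessian. We finally consider a single initial point and drivers independent of the martingale terms, and determine exactly which rates allow a given functional to be approximated. In dimension one, the threshold is explicit for an opponent who controls the drift of a Brownian motion, and infinite for an opponent who controls its volatility.

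## 1 Introduction

In this paper, we compare the power of a player who can only stop with that of a player who can control. Our setting is the game of [DQS]. Actor $A$ chooses a control $\alpha$, which drives a jump diffusion $X^\alpha$, and a stopping time $\tau$. Actor $B$ chooses only a stopping time $\sigma$. Then $B$ pays
$$I^\alpha(\tau,\sigma)=h_1(\tau,X^\alpha_\tau)\mathbf 1_{\tau\le\sigma,\,\tau<T}+h_2(\sigma,X^\alpha_\sigma)\mathbf 1_{\sigma<\tau}+g(X^\alpha_T)\mathbf 1_{\tau=\sigma=T}.$$
The payment is evaluated by the nonlinear expectation $\mathcal E^\alpha$ of a BSDE with driver $f$. For a state starting from $x$ at time $t$, the value function is
$$u[g](t,x)=\sup_\alpha\sup_\tau\inf_\sigma\ \mathcal E^\alpha_{t,\tau\wedge\sigma}[I^\alpha(\tau,\sigma)].\tag{1.1}$$

It is proved in [DQS] that $u[g]$ solves a Hamilton–Jacobi–Bellman variational inequality. Actor $B$ appears there only through an obstacle, whereas a second controller would produce an Isaacs operator. We ask whether this difference survives passage to the limit. Let all the data except $g$ vary along a sequence. For which equations
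$$\partial_tv+F(x,v,Dv,D^2v)=0\ \text{ on }[0,T)\times\mathbb R^d,\qquad v(T,\cdot)=g,\tag{1.2}$$
can one and the same sequence of games give $u_n[g]\to v$ for every bounded uniformly continuous $g$?

We answer this question for continuous $F$ that are nondecreasing in the Hessian and satisfy a growth bound and a comparison principle. The answer depends on two constants of the driver: an upper bound $\lambda$ on its slope in $y$, which we call the *rate*, and its Lipschitz constant $\kappa$ in the martingale terms.

When the rate is unbounded, every such equation is a limit (Theorem 4.1). The control is not even needed: one can take a Dynkin game for an uncontrolled jump process, with $f=\lambda_ny$. Two stoppers can thus reproduce the Isaacs equation of two controllers.

When $\lambda$ and $\kappa$ are fixed, $F$ is a limit if and only if $F-\lambda y$ is nonincreasing in $y$ and, at each point $(x,y,p,M)$, there are a vector $b$ and a symmetric matrix $Q\ge0$ such that
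$$F(x,y,p+\hat p,M+\hat M)\ge F(x,y,p,M)+b\cdot\hat p+\tfrac12\operatorname{tr}(Q\hat M)-\kappa|Q^{1/2}\hat p|\quad\text{for all }\hat p,\hat M\tag{1.3}$$
(Theorem 4.3). No uniform bound is imposed on the dynamics or on the barriers.

For a single initial point and $\kappa=0$, we characterize all limit functionals of $g$, whether or not they come from an equation (Theorem 5.1). For example, a minimizer who adds a drift bounded by $c$ to a real Brownian motion can be reproduced if and only if
$$e^{\lambda T}\ge 2\,\mathbb E\big[((G+c\sqrt T)^+)^2\big],\qquad G\sim\mathcal N(0,1).$$

The approximating games are built for the purpose. They use pure jump processes with high intensities and many auxiliary states. We do not claim that continuous diffusions would suffice.

Section 2 sets up the framework. Section 3 gives a domination inequality and a way of realizing monotone schemes as games. Section 4 identifies the limit equations, and Section 5 treats a single initial point. Two facts on viscosity solutions are proved in the Appendix.

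**Related literature on games and limits of obstacle problems.** Controller-and-stopper games are linked with obstacle problems for Bellman operators in Bayraktar–Huang [BH], and games of two controllers with Isaacs equations in Fleming–Souganidis [FS]. Kohn–Serfaty [KS] approximate general parabolic equations by games in which both players act at every step. Larsson–Mueller–Teichmann [LMT] embed certain stopper-controller games in one-player control problems. For a fixed operator, limits of obstacle problems acquire a monotone term of order zero; see Dal Maso–Longo [DL] and Cioranescu–Murat [CM]. Camar-Eddine–Seppecher [CS] compute the closure of the linear diffusion functionals. We know of no earlier description of the limits of (1.1).

Several ingredients are borrowed. Letting a player announce a Taylor polynomial comes from [KS]. Recovering a minimum by optimizing over caps is the device behind the formula of Rockafellar–Uryasev [RU]. Our removal of the control is inspired by the universality of monotone neural networks [DV, MR]. Control sets depending on the current value appear in Barron–Ishii [BI]. The criterion of Section 5 is a one-sided relative of Pietsch domination for Lipschitz maps [FJ].

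**Interpretation in mathematical finance.** The map $g\mapsto u[g]$ prices a game option under model ambiguity, as a function of its payoff at maturity. The driver $\lambda y$ corresponds to the interest rate $-\lambda$. Our results say when a right to cancel can replace a right to choose the model. With bounded drivers it cannot replace a right to choose the volatility.

## 2 Mixed games and their limit equations

Fix $T>0$ and $d\ge1$. Let $\mathcal R$ be the space of bounded uniformly continuous functions on $\mathbb R^d$, with supremum norm $\|\cdot\|$. A function is called *smooth* if it is $C^\infty$ and bounded together with all its derivatives. Matrices carry the operator norm.

A *model* consists of the following data. For $d=1$ these are the data of [DQS, Section 2] other than $g$, with a compact control set.

- A Brownian motion $W$, an independent compensated Poisson measure $\tilde N$ with intensity $\nu(de)dt$, and a compact control set $\mathbf A$.
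- The coefficients of the state equation in $\mathbb R^d$,
$$dX_s=b(X_s,\alpha_s)ds+\Sigma(X_s,\alpha_s)dW_s+\int\beta(X_{s-},\alpha_s,e)\tilde N(ds,de).$$
Here $b,\Sigma$ are Lipschitz and $\beta$ is bounded and measurable. Both $|\beta(\cdot,\cdot,e)|$ and the Lipschitz constant of $\beta(\cdot,\cdot,e)$ are at most $\Psi(e)$, where $\Psi\in L^1_\nu\cap L^2_\nu$.
- A Borel driver $f(a,t,x,y,z,k)$, $k\in L^2_\nu$, uniformly Lipschitz in all variables except $t$, with $f(a,t,x,0,0,0)$ of polynomial growth. It satisfies
$$f(\dots,k_2)-f(\dots,k_1)\ge\langle\gamma,k_2-k_1\rangle_\nu,\tag{2.1}$$
where $\gamma\ge-1$ depends measurably on all the variables and $|\gamma|$ is dominated by a fixed element of $L^2_\nu$.
- Continuous barriers $h_1\le h_2$, uniformly Lipschitz in $x$, one of which is $C^{1,2}$ with bounded derivatives.

The quantity $\mathcal E^\alpha_{t,\theta}[\xi]$ is the value at time $t$ of the solution of
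$$-dY_s=f(\alpha_s,s,X_s,Y_s,Z_s,K_s)ds-Z_sdW_s-\int K_s(e)\tilde N(ds,de),\qquad Y_\theta=\xi.$$
In (1.1), the controls are predictable, and controls and stopping times refer to the filtration generated by the noise after $t$.

We use the comparison theorem of [QS] in the following form. Suppose a square integrable triple $(Y,Z,K)$ satisfies this equation with the driver replaced by a square integrable process $\varphi_s\ge f(\alpha_s,s,X_s,Y_s,Z_s,K_s)$, and with $Y_\theta\ge\xi$. Then $Y_t\ge\mathcal E^\alpha_{t,\theta}[\xi]$. The same holds with all inequalities reversed.

**Definition 2.1.** For $\lambda\in\mathbb R$ and $\kappa\ge0$, a model belongs to $\mathcal M(\lambda,\kappa)$ if $y\mapsto f-\lambda y$ is nonincreasing and
$$|f(\dots,z,k)-f(\dots,z',k')|\le\kappa\big(|z-z'|^2+\|k-k'\|_\nu^2\big)^{1/2}.$$

Every model belongs to some $\mathcal M(\lambda,\kappa)$. We write $F[\phi](x)=F(x,\phi(x),D\phi(x),D^2\phi(x))$. Subsolutions of (1.2) satisfy $\partial_tv+F[v]\ge0$ in the viscosity sense.

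**Definition 2.2.** A continuous function $F(x,y,p,M)$ is *admissible* if:

1. it is nondecreasing in the symmetric matrix $M$;
2. $\operatorname{sign}(y)F(x,y,0,0)\le C(1+|y|)$ for some $C\ge0$;
3. $v_1\le v_2$ whenever $v_1$ is a bounded u.s.c. subsolution, $v_2$ is a bounded l.s.c. supersolution, and $v_1(T,\cdot)\le g\le v_2(T,\cdot)$ for some $g\in\mathcal R$.

Isaacs operators with uniformly bounded and uniformly Lipschitz drift, volatility and running reward are the standard examples; see [FS, CIL]. For admissible $F$ and $g\in\mathcal R$, we denote by $v[g]$ the unique bounded continuous viscosity solution of (1.2). Its existence follows from the proof of Theorem 4.1.

**Definition 2.3.** A sequence of models, with value functions $u_n$, *converges to $F$* if $u_n[g]\to v[g]$ locally uniformly on $[0,T]\times\mathbb R^d$ for every $g\in\mathcal R$.

## 3 Preliminary properties for mixed games

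We first show that a single probability measure controls the effect of all decreases of a given reward.

**Lemma 3.1 (A domination property).** *Consider a model in $\mathcal M(\lambda,\kappa)$. Fix $(t,x)$, $g\in\mathcal R$ and $\varepsilon>0$. Set $s=T-t$ and $V_s=e^{\kappa^2s}-1$.*

*(i) For each constant $\delta\ge0$, $(u[g]-u[g-\delta])(t,x)\le e^{\lambda s}\delta$.*

*(ii) There is a probability $\mu$ on $\mathbb R^d$ such that, for every $g'\in\mathcal R$ and $\varphi=(g-g')^+$,*
$$(u[g]-u[g'])(t,x)\le\varepsilon+e^{\lambda s}\Big(\mu(\varphi)+\sqrt{V_s\operatorname{Var}_\mu\varphi}+V_s\|\varphi\|\Big).\tag{3.1}$$

**Proof.** (i) Fix $(\alpha,\tau,\sigma)$ and let $Y'$ solve the BSDE for the reward $g-\delta$. The process $Y'_r+\delta e^{\lambda(T-r)}$ is a supersolution of the BSDE for $g$. The comparison theorem gives the claim.

(ii) Choose an $\varepsilon$-optimal control $\alpha$ for $u[g](t,x)$, and let $\mu$ be the law of $X^\alpha_T$. By comparison we may replace $g'$ with $g-\varphi\le g'$.

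Fix $\tau,\sigma$ and put $\theta=\tau\wedge\sigma$. Let $(\bar Y,\bar Z,\bar K)$ be the difference of the two BSDE solutions, so that $\bar Y_\theta=\varphi(X^\alpha_T)\mathbf 1_{\theta=T}$. Using difference quotients, write the difference of the drivers as
$$c_r\bar Y_r+\eta_r\cdot\bar Z_r+\langle\psi_r,\bar K_r\rangle_\nu.$$
Here $c$ is bounded with $c\le\lambda$, and $(\eta,\psi)$ is predictable, proportional to $(\bar Z,\bar K)$, with $|\eta|^2+\|\psi\|_\nu^2\le\kappa^2$.

Let $\Gamma$ be the stochastic exponential of $\int_t^\cdot\eta\,dW+\int_t^\cdot\!\int\psi\,d\tilde N$, stopped at $\theta$. It may change sign. By localization and Gronwall's lemma it is a square integrable martingale, with $\mathbb E(\Gamma_\theta-1)^2\le V_s$. By Itô's formula, $\Gamma e^{\int_t^\cdot c}\,\bar Y$ is a local martingale, and its supremum is integrable. Hence
$$\bar Y_t=\mathbb E\big[\Gamma_\theta e^{\int_t^\theta c}\,\bar Y_\theta\big]\le e^{\lambda s}\,\mathbb E\big[\Gamma_\theta^+\varphi(X^\alpha_T)\big].$$
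Now $\Gamma_\theta^+\le1+(\Gamma_\theta-1)+(\Gamma_\theta-1)^2$ and $\mathbb E(\Gamma_\theta-1)=0$. By the Cauchy–Schwarz inequality, the last expectation is at most the bracket in (3.1). This bound does not depend on $(\tau,\sigma)$, and (3.1) follows. $\square$

We now describe operators that games can realize. Let $D\subset\mathbb R^d$ be compact. A *circuit* is an operator on $C(D)$ obtained in finitely many steps from two rules.

- If $\pi:D\to D$ is Lipschitz, then $w\mapsto w\circ\pi$ is a circuit.
- If $\mathcal C_i$ are finitely many circuits and $\omega_i$ are convex weights, then
$$w\mapsto l\vee\Big(r\wedge\sum_i\omega_i\mathcal C_iw\Big)$$
is a circuit. The *floor* $l$ and the *cap* $r$ satisfy $l\le r$. They are smooth functions of $x$, except that $l\equiv-\infty$ and $r\equiv+\infty$ are allowed.

Circuits are nondecreasing and $1$-Lipschitz for the supremum norm. A *scheme* is an operator
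$$\mathcal Gw=\lambda w+\max_{a\in\mathbf A}\Big\{\ell_a+q\sum_{j=1}^m\Delta_{a,j}w-\kappa\Big(q\sum_{j=1}^m|\Delta_{a,j}w-k_{a,j}|^2\Big)^{1/2}\Big\},\tag{3.2}$$
where $\Delta_{a,j}w=\mathcal C_{a,j}w-w$. Here $\mathbf A$ is finite, the $\mathcal C_{a,j}$ are circuits, the $\ell_a$ are smooth, the $k_{a,j}$ are real numbers, and $q>0$ satisfies $q\ge\kappa^2$. The last condition makes the expression in braces nondecreasing in each $\Delta_{a,j}w$. Therefore
$$w\le w'\ \text{ and }\ w(x)=w'(x)\quad\Longrightarrow\quad\mathcal Gw(x)\le\mathcal Gw'(x).\tag{3.3}$$
Since $\mathcal G$ is Lipschitz on $C(D)$, the equation $\partial_tw+\mathcal Gw=0$, $w(T)=g|_D$, has a unique solution $w[g]$.

**Proposition 3.2 (Realization of a scheme).** *Let $\mathcal G$ be a scheme and $n\ge1$. There is a model in $\mathcal M(\lambda,\kappa)$ with control set $\mathbf A$, piecewise constant state paths, smooth time-independent barriers and driver*
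$$f=\lambda y+\ell_a(x)-\kappa\Big(q\sum_{j=1}^m|k(j)-k_{a,j}|^2\Big)^{1/2},\tag{3.4}$$
*such that $|u[g]-w[g]|\le1/n$ on $[0,T]\times D$ whenever $\|g\|\le n$. If all floors are $-\infty$, this remains true when $A$ must take $\tau=T$.*

**Proof.** **Step 1: the model.** Represent each $\mathcal C_{a,j}$ by the finite tree of its construction. Each node $\mathsf n$ carries a circuit $\mathcal C_{\mathsf n}$. Choose vectors $z_{\mathsf n}$ such that $D$ and the copies $D+z_{\mathsf n}$ are pairwise disjoint, and let $S$ be the union of these sets. For a large number $\rho$, put
$$\nu=q\sum_{j=1}^m\delta_j+\rho\,\mathrm{Leb}|_{[-2,-1]}.$$
For $x\in D$, define the jumps as follows.

- From $x$, under the action $a$, the mark $j$ leads to $x+z_{\mathsf n}$, where $\mathsf n$ is the root of $\mathcal C_{a,j}$.
- From $x+z_{\mathsf n}$, where $\mathsf n$ has children $\mathsf n_i$, the marks of a subinterval of $[-2,-1]$ of length $\omega_i$ lead to $x+z_{\mathsf n_i}$. These subintervals partition $[-2,-1]$.
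- From $x+z_{\mathsf n}$, where $\mathsf n$ is a leaf $w\mapsto w\circ\pi$, the marks of $[-2,-1]$ lead to $\pi(x)$.

All other marks leave the state unchanged. This defines finitely many Lipschitz maps $\beta(\cdot,a,e)$ on $S$, which we extend to bounded Lipschitz maps on $\mathbb R^d$. Set $\Sigma=0$ and $b=\int\beta\,d\nu$. The state then moves only by jumps, and $S$ is invariant.

The driver (3.4) satisfies Definition 2.1. It is concave in $k$, so (2.1) holds with $\gamma$ equal to its gradient at $k_2$, or to $0$ where the square root vanishes. This $\gamma$ is supported in $\{1,\dots,m\}$, and $|\gamma|\le\kappa/\sqrt q\le1$.

On $D+z_{\mathsf n}$, let $h_1$ and $h_2$ be the translated floor and cap of $\mathsf n$. Replace the values $\mp\infty$ by $\mp R$, and use $\mp R$ also on $D$ and on the leaves. The constant $R$ is fixed below. Cutoff functions extend $h_1\le h_2$ to smooth functions on $\mathbb R^d$.

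**Step 2: a supersolution and a subsolution.** For a function $U$ on $S$, set
$$\mathcal H^aU(x)=\int K\,d\nu+f(a,x,U(x),K),\qquad K(e)=U(x+\beta(x,a,e))-U(x).$$
Let $w=w[g]$. For $x\in D$, define $U(t,x)=w(t,x)$ and $U(t,x+z_{\mathsf n})=(\mathcal C_{\mathsf n}w(t))(x)$.

On $D$ we have $\partial_tU+\max_a\mathcal H^aU=0$. There, $\mathcal H^a$ is Lipschitz for the supremum norm on $S$, with a constant $C_1$ independent of $\rho$. On a copy of $D$,
$$\mathcal H^aU=\rho(\bar U-U)+\lambda U+f(a,x,0,0),$$
where $\bar U$ is the mean value of $U$ after the next move. The definition of a circuit gives
$$\bar U\le U\ \text{ where }U<h_2,\qquad \bar U\ge U\ \text{ where }U>h_1.\tag{3.5}$$

The function $U$ is bounded and Lipschitz in $t$, uniformly for $\|g\|\le n$. Choose $C_0$, independent of $\rho$, $R$ and $g$, that bounds both $|U(T,\cdot)-g|$ and $|\partial_tU|+|\lambda U|+|f(a,x,0,0)|$ on $S$. Statements about $\partial_tU$ hold for each state and almost every $t$.

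Give height $0$ to $D$ and height $1$ to the leaves. Give any other node a height one more than the largest height of its children. Let $H$ be the maximal height, and put
$$\zeta(t)=C_0e^{-\rho(T-t)/2}+\rho^{-1/2},\qquad e_0(t)=C_14^H\int_t^Te^{C_1(r-t)}\zeta(r)\,dr,\qquad e_i=e_0+(4^i-1)\zeta.$$
For large $\rho$ we have $e_0\le1/n$. Define $U^\pm=U\pm e_i$ at height $i$. These functions are bounded independently of large $\rho$. Fix $R$ strictly above this bound and above the norms of all finite floors and caps. Then, on $S$,
$$U^+\ge h_1,\qquad U^-\le h_2,\qquad U^-(T,\cdot)\le g\le U^+(T,\cdot).\tag{3.6}$$

We claim that for large $\rho$,
$$\partial_tU^++\max_a\mathcal H^aU^+\le0\ \text{ where }U^+<h_2,\qquad \partial_tU^-+\max_a\mathcal H^aU^-\ge0\ \text{ where }U^->h_1.\tag{3.7}$$
On $D$ this follows from $e_0'\le-C_1e_H$. At height $i\ge1$, the next move lowers the height, and
$$e_i-e_{i-1}=\tfrac34\,4^i\zeta,\qquad e_i'\le\tfrac\rho2\,4^i\zeta.$$
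By (3.5), the first expression in (3.7) is therefore at most
$$C_0+|\lambda|(1+4^i\zeta)-\tfrac\rho4\,4^i\zeta.$$
This is negative for large $\rho$, since $\rho\zeta\ge\sqrt\rho$. The second inequality is symmetric.

**Step 3: verification.** Start from $(t,x)\in[0,T]\times D$. The state has finitely many jumps, so $U^\pm(s,X_s)$ solves a BSDE with $Z=0$ and driver process $-\partial_tU^\pm-\int K^\pm d\nu$, where $K^\pm$ denotes the jump increments of $U^\pm$.

Given $(\alpha,\tau)$, let $\sigma$ be the first time at which $U^+(s,X_s)\ge h_2(X_s)$, or $T$ if there is none. By right-continuity and (3.6), $I^\alpha(\tau,\sigma)\le U^+(\tau\wedge\sigma,X_{\tau\wedge\sigma})$. The comparison theorem and (3.7) give $u[g](t,x)\le U^+(t,x)$.

Conversely, let $\hat a(s,x)$ be the first maximizer of $\mathcal H^aU^-(s,\cdot)(x)$. The feedback $\alpha_s=\hat a(s,X_{s-})$ defines the state jump by jump and is predictable. Let $\tau$ be the first time at which $U^-(s,X_s)\le h_1(X_s)$, or $T$ if there is none. For every $\sigma$, $I^\alpha(\tau,\sigma)\ge U^-(\tau\wedge\sigma,X_{\tau\wedge\sigma})$. Hence $u[g](t,x)\ge U^-(t,x)$.

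Thus $|u[g]-w[g]|\le e_0\le1/n$ on $[0,T]\times D$. If all floors are $-\infty$, then $U^->-R=h_1$ on $S$, so $\tau=T$. $\square$

## 4 Limit equations

Let $D_n=[-n,n]^d$, and let $\Pi$ be the projection onto $D_n$. Let $\mathcal D_n$ be the set of $\phi\in C^3(\mathbb R^d)$ that are constant outside $(-n,n)^d$ and whose derivatives of orders $0$ to $3$ are bounded by $n$. Note that $\phi\circ\Pi=\phi$ for such $\phi$.

Suppose that $\mathcal G_n$ are schemes on $D_n$ satisfying
$$|\mathcal G_n\phi-F[\phi]|\le1/n\ \text{ on }D_n,\qquad\text{for all }\phi\in\mathcal D_n.\tag{4.1}$$
By Lemma A.1 in the Appendix, the models given by Proposition 3.2 then converge to $F$. Our constructions therefore only have to establish (4.1).

### 4.1 A universality property in the case of unbounded rates

**Theorem 4.1.** *Let $F$ be admissible.*

*(i) There are models with drivers $\lambda_ny+\ell_n(a,x)$ that converge to $F$, even if $A$ is forbidden to stop.*

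*(ii) There are models without control, with drivers $\lambda_ny$, that converge to $F$. That is, there are pure jump Markov processes, smooth time-independent barriers and numbers $\lambda_n$ such that, for every $g\in\mathcal R$, the corresponding payoffs $I_n$ satisfy*
$$\sup_\tau\inf_\sigma\ \mathbb E_{t,x}\big[e^{\lambda_n(\tau\wedge\sigma-t)}I_n(\tau,\sigma)\big]\longrightarrow v[g](t,x)\quad\text{locally uniformly.}$$

**Proof.** Fix $n$ and set $\varepsilon=1/(4n)$. Let $J$ be the set of triples $a=(y_a,p_a,M_a)$ with $|y_a|,|p_a|,|M_a|\le n+1$, and put
$$P_a(\xi)=y_a+p_a\cdot\xi+\tfrac12\xi\cdot M_a\xi.$$
Actor $A$ will announce a paraboloid $P_a$ that is supposed to touch the value function from below. Actor $B$'s right to stop will enforce the announcement.

**Step 1: a consistent operator.** Choose $\eta\in(0,1/2)$ such that, on $D_n\times J$, moving each of $y,p,M$ by at most $2\eta$ changes $F$ by at most $\varepsilon$. Choose a finite symmetric subset $\Xi_0$ of the closed unit ball that contains the coordinate vectors and does not contain $0$. Take it so dense that
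$$|\hat M|\le2n+1\ \text{ and }\ \max_{\xi\in\Xi_0}\xi\cdot\hat M\xi\le\eta\quad\Longrightarrow\quad\hat M\le2\eta I.$$
For $\delta>0$, define
$$\operatorname{pen}_aw(x)=|y_a-w(x)|+2\sum_{\xi\in\delta\Xi_0}\big(P_a(\xi)-w(\Pi(x+\xi))\big)^+.$$

Let $\phi\in\mathcal D_n$, $x\in D_n$ and $(y,p,M)=(\phi,D\phi,D^2\phi)(x)$. If $\operatorname{pen}_a\phi(x)\le\delta^3$, then $|y_a-y|\le\delta^3$, and Taylor's formula gives
$$\delta(p_a-p)\cdot\xi+\tfrac{\delta^2}2\,\xi\cdot(M_a-M)\xi\le(n+2)\delta^3,\qquad\xi\in\Xi_0.$$
Adding the inequalities for $\pm\xi$ gives $\xi\cdot(M_a-M)\xi\le2(n+2)\delta$. The coordinate vectors and their opposites give $|p_a-p|=O(\delta)$. We can thus fix $\delta$, independently of $\phi$ and $x$, so that
$$\operatorname{pen}_a\phi(x)\le\delta^3\quad\Longrightarrow\quad F(x,a)\le F(x,y_a,p_a,M+2\eta I)\le F[\phi](x)+\varepsilon.$$
We also require $n\delta\le\eta$. Then $a^*=(y,p,M-\eta I)\in J$ has zero penalty.

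Next fix $\Lambda>0$ with $\Lambda\delta^3\ge2\max_{D_n\times J}|F|$. Take a finite net $\mathbf A\subset J$ so fine that every such $a^*$ has a point $a\in\mathbf A$ within distance $\eta$ with $\Lambda\operatorname{pen}_a\phi(x)\le\varepsilon$. This is possible because the penalty is uniformly Lipschitz in $a$. Finally, take smooth functions $F_a$ within $\varepsilon$ of $F(\cdot,a)$ on $D_n$. The operator
$$\mathcal Gw=\max_{a\in\mathbf A}\{F_a-\Lambda\operatorname{pen}_aw\}$$
then satisfies $|\mathcal G\phi-F[\phi]|\le3\varepsilon$ on $D_n$ for all $\phi\in\mathcal D_n$.

**Step 2: proof of (i).** Let $\Xi=\{0\}\cup\delta\Xi_0$ and $m=|\Xi|$. Use the identities $-|c-w|=2(c\wedge w)-c-w$ and $-(c-w)^+=c\wedge w-c$. They give
$$\mathcal Gw=\max_{a\in\mathbf A}S_aw-\Lambda w,\qquad S_aw=\ell_a+2\Lambda\sum_{\xi\in\Xi}P_a(\xi)\wedge w(\Pi(\cdot+\xi)),$$
where $\ell_a=F_a+\Lambda y_a-2\Lambda\sum_{\xi\in\Xi}P_a(\xi)$. This is a scheme with all floors equal to $-\infty$, and with $q=2\Lambda$, $\kappa=0$ and $\lambda=(2m-1)\Lambda$. It satisfies (4.1), which proves (i).

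**Step 3: removal of the control.** Choose an integer $K\ge1$ such that $|S_aw|\le K\varepsilon$ for all $a$ whenever $\|w\|\le n$. Put
$$\mathcal Sw=-K\varepsilon+\sum_{i=-K}^{K-1}\Big(\varepsilon\wedge\sum_{a\in\mathbf A}(S_aw-i\varepsilon)^+\Big).$$
At a given point, write $s=\max_aS_aw$. The $i$-th term equals $\varepsilon$ if $(i+1)\varepsilon\le s$, vanishes if $i\varepsilon\ge s$, and always lies in $[0,\varepsilon]$. Hence $|\mathcal Sw-\max_aS_aw|\le\varepsilon$ for $\|w\|\le n$.

The positive multiples of circuits form a class that is closed under sums and under imposing floors and caps. This class contains each constant map $w\mapsto\ell$ with $\ell$ smooth, obtained by taking floor and cap equal to $\ell$. Therefore $\mathcal S=q\,\mathcal C$ for some $q>0$ and some circuit $\mathcal C$. The operator
$$\mathcal Sw-\Lambda w=(q-\Lambda)w+q(\mathcal Cw-w)$$
is a scheme with one action, $\ell=0$ and $\kappa=0$. It satisfies (4.1), which proves (ii). $\square$

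**Remark 4.2.** Actor $B$ cannot be removed. Without $B$, and with an affine driver, the map $g\mapsto u[g]$ is convex, and so are its limits.

The jumps can be made uniformly small if convergence is required only at dyadic points $x$. Take $\delta\le1/n$ and $\Xi\subset2^{-k}\mathbb Z^d$ with $k\ge n$. The schemes then restrict to the finite set $D_n\cap2^{-k}\mathbb Z^d$. For this set, the shifts $z_{\mathsf n}$ in Proposition 3.2 can be arbitrarily small.

### 4.2 A characterization in the case of bounded drivers

**Theorem 4.3.** *Let $F$ be admissible, $\lambda\in\mathbb R$ and $\kappa\ge0$. The following are equivalent.*

*(a) Some sequence in $\mathcal M(\lambda,\kappa)$ converges to $F$.*

*(b) For some sequence in $\mathcal M(\lambda,\kappa)$, $u_n[g]\to v[g]$ pointwise for every smooth $g$.*

*(c) The function $F-\lambda y$ is nonincreasing in $y$, and at every $(x,y,p,M)$ there are $b\in\mathbb R^d$ and a symmetric $Q\ge0$ satisfying (1.3).*

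**Proof.** Clearly (a) implies (b).

**Step 1: (b) implies (c).** Fix $(x_0,y,p,M)$ and a smooth $g$ with $(g,Dg,D^2g)(x_0)=(y,p,M)$. By Lemma 3.1(i),
$$(v[g]-v[g-\delta])(T-s,x_0)\le e^{\lambda s}\delta,\qquad\delta\ge0.$$
Expanding at $s=0$ by Lemma A.2 gives $F(x_0,y,p,M)-F(x_0,y-\delta,p,M)\le\lambda\delta$. This is the first condition.

For the second, fix $r\in(0,1)$ and a smooth map $\psi:\mathbb R^d\to\mathbb R^d$ with $|\psi|\le r$ and $\psi(x)=x-x_0$ near $x_0$. Let $\mu$ be the measure of Lemma 3.1(ii) for the $n$-th model, the point $(T-s,x_0)$, the reward $g$ and $\varepsilon=1/n$. Set
$$b=\mu(\psi)/s,\qquad Q=\mu(\psi\psi^\top)/s.$$
Given $(\hat p,\hat M)$, define
$$\phi=\hat p\cdot\psi+\tfrac12\psi\cdot\hat M\psi,\qquad\delta=r|\hat p|+r^2|\hat M|,\qquad g'=g+\phi-\delta.$$
Then $\varphi=g-g'$ takes values in $[0,2\delta]$, and
$$\mu(\varphi)=\delta-s\big(b\cdot\hat p+\tfrac12\operatorname{tr}(Q\hat M)\big),\qquad\sqrt{\operatorname{Var}_\mu\varphi}\le\sqrt s\,\big(|Q^{1/2}\hat p|+r|\hat M|\sqrt{\operatorname{tr}Q}\big).$$

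The pair $(b,Q)$ does not depend on $(\hat p,\hat M)$. For fixed $r$ and $s$ it is bounded in $n$. Passing to a convergent subsequence in (3.1), we obtain a pair $(b,Q)$ such that, for all $(\hat p,\hat M)$,
$$\begin{aligned}&b\cdot\hat p+\tfrac12\operatorname{tr}(Q\hat M)-\sqrt{V_s/s}\,\big(|Q^{1/2}\hat p|+r|\hat M|\sqrt{\operatorname{tr}Q}\big)\\&\qquad\le\frac{(1+2V_s)\delta-e^{-\lambda s}(v[g]-v[g'])(T-s,x_0)}s.\end{aligned}$$
As $s\to0$, we have $V_s/s\to\kappa^2$. By Lemma A.2 the right side tends to
$$F(x_0,y-\delta,p+\hat p,M+\hat M)-F(x_0,y,p,M)+(\lambda+2\kappa^2)\delta.$$

The choice $(\hat p,\hat M)=(0,I)$ shows that $\operatorname{tr}Q$ stays bounded. Taking $\hat M=0$ and $\hat p$ equal to the coordinate vectors and their opposites then bounds $b$. We can therefore pass to a subsequential limit as $s\to0$. The same choices bound the resulting pairs as $r\to0$. Since then $\delta\to0$, a last extraction gives (1.3).

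**Step 2: (c) implies (a).** Fix $n$, and set $\varepsilon=1/(4n)$, $\tilde F=F-\lambda y$ and $J=\{(p,M):|p|,|M|\le n\}$. Choose $\eta\in(0,1/2)$ such that, on $D_n\times[-n-1,n+1]\times J$, moving $y$ by at most $2\eta$ changes $\tilde F$ by at most $\varepsilon$. Call *levels* the points $c$ of $\eta\mathbb Z\cap[-n-1,n+1]$.

An action of level $c$ is a tuple $a=(c,\bar p,b,Q)$ with $Q\ge0$. Put
$$H_a(p,M)=b\cdot p+\tfrac12\operatorname{tr}(QM)-\kappa|Q^{1/2}(p-\bar p)|,\qquad\ell^0_a(x)=\min_J\big(\tilde F(x,c,\cdot,\cdot)-H_a\big).$$
The function $\ell_a^0+H_a$ is continuous and lies below $\tilde F(\cdot,c,\cdot,\cdot)$ on $D_n\times J$. Equality holds at $(\bar x,\bar p,\bar M)$ if $(b,Q)$ is given by (1.3) at $(\bar x,c,\bar p,\bar M)$. By compactness and smoothing, there are a finite set $\mathbf A_c$ of actions of level $c$ and smooth functions $\ell_a$ such that
$$\Big|\max_{a\in\mathbf A_c}\big(\ell_a(x)+H_a(p,M)\big)-\tilde F(x,c,p,M)\Big|\le2\varepsilon\quad\text{on }D_n\times J.\tag{4.2}$$

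Let $\mathbf A=\bigcup_c\mathbf A_c$, and let $\varsigma_1,\dots,\varsigma_d$ be the columns of $Q^{1/2}$. For small $\delta>0$, consider the scheme (3.2) with $m=2d$, $q=1/(2\delta^2)\ge\kappa^2$ and
$$\mathcal C_{a,\pm i}w(x)=c\wedge w\big(\Pi(x\pm\delta\varsigma_i+\delta^2b/d)\big),\qquad k_{a,\pm i}=\pm\delta\,\bar p\cdot\varsigma_i.$$
Thus $A$ may use an action of level $c$ only by letting $B$ stop at the price $c$.

Let $\phi\in\mathcal D_n$, $x\in D_n$ and $(y,p,M)=(\phi,D\phi,D^2\phi)(x)$. Let $T_a$ be the expression in braces in (3.2), evaluated at $\phi$ and $x$. If the caps were absent, Taylor's formula would give
$$T_a=\ell_a(x)+H_a(p,M)+O(\delta),$$
uniformly in $a,\phi,x$. The caps can only decrease $T_a$. For small $\delta$, we obtain the following three estimates.

- If $c\le y-\eta$, every $\Delta_{a,j}\phi(x)$ is at most $-\eta$. Hence $T_a\le\ell_a(x)-d\eta/\delta^2\le\tilde F(x,y,p,M)$.
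- If $c>y-\eta$, then (4.2) and the monotonicity of $\tilde F$ give $T_a\le\tilde F(x,y-\eta,p,M)+3\varepsilon\le\tilde F(x,y,p,M)+4\varepsilon$.
- For a level $c\in[y+\eta,y+2\eta]$, the caps are inactive. Hence $\max_{a\in\mathbf A_c}T_a\ge\tilde F(x,y,p,M)-4\varepsilon$.

This proves (4.1). The corresponding models belong to $\mathcal M(\lambda,\kappa)$, and (a) follows. $\square$

**Remark 4.4.** Condition (1.3) has the following consequences.

1. Taking $\hat p=0$ shows that $F$ is convex in $M$. An operator that is not convex in the Hessian therefore requires unbounded drivers.
2. For $\kappa=0$, (1.3) says exactly that $F$ is convex in $(p,M)$. Outside this case, the rates in Theorem 4.1 must tend to $+\infty$.
3. If $F$ does not depend on $M$, then $Q=0$. So $F$ must be convex in $p$, whatever $\kappa$ is.
4. If the models have no control, the measure $\mu$ in Step 1 does not depend on $g$. Then $(b,Q)$ depends only on $x$, and (1.3) forces $F$ to be affine in $M$. This contrasts with Theorem 4.1(ii).

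## 5 Complementary results for a single initial point

The obstruction in Theorem 4.3 comes from initial times close to $T$. We now require convergence only at one point $(0,x_0)$.

A functional $\Phi:\mathcal R\to\mathbb R$ is called *$\lambda$-attainable* if, for every finite set of rewards and every $\varepsilon>0$, some model in $\mathcal M(\lambda,0)$ satisfies $|u[g](0,x_0)-\Phi(g)|\le\varepsilon$ on that set.

**Theorem 5.1.** *The functional $\Phi$ is $\lambda$-attainable if and only if, for all $k\ge1$ and all $g,g_1,\dots,g_k\in\mathcal R$,*
$$\sum_{i=1}^k\big(\Phi(g)-\Phi(g_i)\big)\le e^{\lambda T}\,\Big\|\sum_{i=1}^k(g-g_i)^+\Big\|.\tag{5.1}$$

**Proof.** Summing (3.1) with $\kappa=0$ shows that each functional $g\mapsto u[g](0,x_0)$ satisfies (5.1). This inequality is preserved under pointwise limits, which gives necessity.

Conversely, set $L=e^{\lambda T}$, and fix $g_1,\dots,g_k$ and $\varepsilon>0$. For each $i$, consider the vectors
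$$\big(L(g_i-g_j)^+(x)-\Phi(g_i)+\Phi(g_j)\big)_{j\le k},\qquad x\ne x_0.$$
Their convex hull meets $(-\varepsilon,\infty)^k$. Otherwise, separation would give convex weights whose scalar product with each of these vectors is at most $-\varepsilon$. Approximating the weights by rationals and repeating the $g_j$ would contradict (5.1).

The orthant is open, so we can use rational convex combinations with a common denominator $m$. We obtain points $x_{i,1},\dots,x_{i,m}\ne x_0$ such that
$$\Phi(g_i)-\Phi(g_j)\le\varepsilon+\frac Lm\sum_{l=1}^m(g_i-g_j)^+(x_{i,l})\qquad\text{for all }i,j.$$
Consequently, the functional
$$\hat\Phi(g)=\max_i\Big\{\Phi(g_i)-\frac Lm\sum_l(g_i-g)^+(x_{i,l})\Big\}$$
satisfies $\Phi(g_j)\le\hat\Phi(g_j)\le\Phi(g_j)+\varepsilon$ for every $j$.

Define a scheme on the finite set $D=\{x_0\}\cup\{x_{i,l}\}$, with $\mathbf A=\{1,\dots,k\}$ and $\kappa=0$. At $x_0$, put
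$$\mathcal C_{i,l}w(x_0)=Lg_i(x_{i,l})\wedge w(x_{i,l}),\qquad\ell_i(x_0)=q\Big(m\Phi(g_i)-L\sum_lg_i(x_{i,l})\Big).$$
At the other points, put $\ell_i=0$ and $\mathcal C_{i,l}w=R\wedge w$, where $R>e^{|\lambda|T}\max_j\|g_j\|$.

For $g=g_j$, the solution is $w(t,x)=e^{\lambda(T-t)}g(x)$ when $x\ne x_0$. At $x_0$ it satisfies $\partial_tw+\lambda w+qm(\psi(t)-w)=0$, where
$$\psi(t)=\max_i\Big\{\Phi(g_i)-\frac1m\sum_l\big(Lg_i-e^{\lambda(T-t)}g\big)^+(x_{i,l})\Big\}.$$
The function $\psi$ is continuous and independent of $q$. Hence $w(0,x_0)\to\psi(0)=\hat\Phi(g)$ as $q\to\infty$. Proposition 3.2 completes the proof. $\square$

We apply this criterion to a minimizer who controls the drift, and then to one who controls the volatility.

**Corollary 5.2.** *Let $d=1$, $x_0=0$ and $\Phi(g)=v[g](0,0)$.*

*(i) Let $F=\frac12M+H(p)$, where $H$ is $c$-Lipschitz. Then $\Phi$ is $\lambda$-attainable if*
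$$e^{\lambda T}\ge L(T):=2\,\mathbb E\big[((G+c\sqrt T)^+)^2\big],\qquad G\sim\mathcal N(0,1).$$
*For $H(p)=-c|p|$, this condition is also necessary.*

*(ii) Let $F=\frac12\min(a_1M,a_2M)$ with $0<a_1<a_2$. Then $\Phi$ is not $\lambda$-attainable for any $\lambda$.*

The kernel used for (i) is the sharp density bound of Qian–Zheng [QZ]. The growth of mass used for (ii) is the anomalous scaling studied in [KPV]. We verify directly the properties we need.

**Proof.** **Step 1: sufficiency in (i).** For $s>0$, put
$$\zeta(s,x)=\frac1{\sqrt{2\pi s}}\int_{|x|/\sqrt s}^\infty z\,e^{-(z-c\sqrt s)^2/2}\,dz.$$
Let $\gamma(s,\cdot)$ be the density of $\mathcal N(cs,s)$. For $x\ge0$ we have $\zeta=\gamma+c\int_x^\infty\gamma$, and for all $x$ we have $\zeta_x=-(x/s)\gamma(s,|x|)$. It follows that $\zeta$ is $C^{1,2}$ and
$$\partial_s\zeta=\tfrac12\zeta_{xx}+c|\zeta_x|.$$
By Fubini's theorem, $\int\zeta(s,x)dx=L(s)$. As $s\to0$, this mass tends to $1$ and concentrates at $0$.

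For $g,g'\in\mathcal R$, let $\psi(t,\cdot)=(g-g')^+*\zeta(T-t,\cdot)$. It is bounded and continuous up to $T$, with terminal value $(g-g')^+$, and
$$\partial_t\psi+\tfrac12\psi_{xx}+c|\psi_x|\le0.$$
Thus $v[g']+\psi$ is a supersolution with terminal value at least $g$. By comparison,
$$\Phi(g)-\Phi(g')\le\int(g-g')^+(x)\,\zeta(T,x)\,dx.$$
Summing over $g'=g_i$ gives (5.1).

**Step 2: necessity in (i).** Let $F$ be either $\frac12M-c|p|$ or the function in (ii), and assume (5.1). Suppose that $\zeta(s,x)>0$ is even in $x$, decreasing in $|x|$ and integrable in $x$. Suppose also that, for each $s>0$, the function $-\zeta(T-t+s,x)$ is a bounded classical supersolution.

Take $g=0$ and $g_i=-\eta\,\zeta(s,\cdot-i\eta)$, where $\eta>0$ and $i\in\mathbb Z$. By homogeneity and comparison, $\Phi(g)-\Phi(g_i)\ge\eta\,\zeta(T+s,i\eta)$. Applying (5.1) to finite sets of indices gives
$$\eta\sum_{i\in\mathbb Z}\zeta(T+s,i\eta)\le e^{\lambda T}\Big(\int\zeta(s,x)dx+2\eta\,\zeta(s,0)\Big).$$
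Letting $\eta\to0$, we get
$$\int\zeta(T+s,x)dx\le e^{\lambda T}\int\zeta(s,x)dx.\tag{5.2}$$
With the kernel of Step 1, letting $s\to0$ yields $L(T)\le e^{\lambda T}$.

**Step 3: proof of (ii).** Fix $a\in(a_1,a_2)$. Let $\gamma_1$ and $\gamma$ be the centered Gaussian densities with variances $a_1s$ and $as$, and let $\zeta_0=\gamma_1+\gamma$. With primes denoting derivatives in $x$,
$$\max(a_1\zeta_0'',a_2\zeta_0'')-2\partial_s\zeta_0=\max\big\{(a_1-a)\gamma'',\ (a_2-a_1)\gamma_1''+(a_2-a)\gamma''\big\}.$$
At $s=1$, the first entry is positive for $x^2<a$. The second is positive for $x^2\ge a$, and its ratio to $\zeta_0$ tends to infinity with $|x|$. By continuity and scaling, the left side is at least $2\varepsilon\zeta_0/s$ for some $\varepsilon>0$.

Therefore $\zeta=s^\varepsilon\zeta_0$ meets the requirements of Step 2. Its mass is $2s^\varepsilon$, so (5.2) fails for small $s$. $\square$

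## A Appendix

### A.1 Convergence of schemes

The following argument is that of Barles–Souganidis [BS], adapted to our schemes.

**Lemma A.1.** *Let $F$ be admissible and let the schemes $\mathcal G_n$ satisfy (4.1). For each $g\in\mathcal R$, their solutions $w_n$ converge locally uniformly on $[0,T]\times\mathbb R^d$ to a bounded continuous viscosity solution of (1.2).*

**Proof.** Suppose that $\phi$ is smooth on $[t_0,T]\times\mathbb R^d$, with $\phi(t,\cdot)\in\mathcal D_n$, $\phi(T,\cdot)>g$ and $\partial_t\phi+F[\phi]<-1$. Then $w_n<\phi$ on $[t_0,T]\times D_n$. Indeed, at a contact point with the largest time, (3.3) and (4.1) would give
$$0=\partial_tw_n+\mathcal G_nw_n\le\partial_t\phi+\mathcal G_n\phi<0.$$
The symmetric statement holds for lower bounds.

The function $\phi=(\|g\|+1)e^{(2C+2)(T-t)}$ and its opposite show that the $w_n$ are uniformly bounded for large $n$. Let $\bar v$ and $\underline v$ be their upper and lower relaxed limits.

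Fix $x_0$ and $\varepsilon>0$. Choose a smooth $\psi>g$, equal to $\|g\|+1$ outside a compact set, with $\psi(x_0)\le g(x_0)+\varepsilon$. The functions $F[\psi+c]$, $0\le c\le1$, are uniformly bounded above. For large $C'$, the first paragraph thus applies to $\psi+C'(T-t)$ on $[T-1/C',T]$. Hence $\bar v(T,\cdot)\le g$, and similarly $\underline v(T,\cdot)\ge g$.

Let $\bar v-\phi$ have a strict maximum, equal to $0$, at a point with time less than $T$. We may take $\phi$ smooth, equal to a large constant for large $|x|$, and the maximum global. Along a subsequence, $w_n-\phi$ attains its maximum $c_n\to0$ at points converging to the given point. At these points, (3.3) and (4.1) give
$$0\le\partial_t\phi+F[\phi+c_n]+1/n.$$
So $\bar v$ is a subsolution. Likewise $\underline v$ is a supersolution. The comparison principle gives $\bar v=\underline v$, which proves the lemma. $\square$

### A.2 An expansion at the terminal time

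**Lemma A.2.** *If $F$ is admissible and $g$ is smooth, then for every $x_0$,*
$$v[g](T-s,x_0)=g(x_0)+sF[g](x_0)+o(s)\qquad\text{as }s\downarrow0.$$

**Proof.** Write $v=v[g]$ and $F_0=F[g](x_0)$. For $\varepsilon>0$, put
$$\phi(t,x)=g(x)+|x-x_0|^4+(T-t)(F_0+\varepsilon).$$
By continuity, we can choose first $r>0$ and then $s_0>0$ so that $F(x,v,D\phi,D^2\phi)<F_0+\varepsilon$ on $[T-s_0,T]\times\bar B(x_0,r)$, and $v<\phi$ on the lateral boundary of this cylinder.

Suppose that $v>\phi$ somewhere in the cylinder. For small $\eta>0$, the function $v-\phi-\eta/(t-T+s_0)$ then has a positive interior maximum. The subsolution inequality there gives $F(x,v,D\phi,D^2\phi)\ge F_0+\varepsilon$, a contradiction.

Hence $v(T-s,x_0)\le g(x_0)+s(F_0+\varepsilon)$ for $s\le s_0$. The lower bound is symmetric. $\square$
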